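\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}^{>0}}
\newcommand{\eps}{\epsilon}
\newcommand{\num}{\mathbf{num}}
\newcommand{\unit}{\mathbf{unit}}
\newcommand{\lin}{\multimap}
\newcommand{\kw}[1]{\textbf{\textup{#1}}}
\newcommand{\Lang}{\ensuremath{\Lambda_{\num}}}
\newcommand{\RP}{\mathit{RP}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\optin}{\mathrm{opt}^{\mathrm{in}}}
\newcommand{\Si}{\operatorname{Si}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}

\title{Numerical Fuzz at Its Limit:\\
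Optimal Certified Roundoff Bounds over the Positive Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numerical Fuzz, the type system of Kellison and Hsu, bounds the roundoff error
of a given program. We ask for the best bound that it can give for a given
\emph{function}, when both the program and the error metric may be chosen freely
and approximation error is counted. We work over the positive reals with
$+,\times,/,\sqrt{\ }$, in the standard model of rounding with unit roundoff
$\eps$ and without overflow or underflow.

For comparison-free programs that take exact inputs and round every operation,
we obtain an exact constant. Let $f$ be a positive $C^2$ function on a compact
interval that is not itself an expression in these operations. The best bound is
$(V+2+o(1))\eps$, where $V$ is half the total variation of the condition number
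$xf'(x)/f(x)$, extended by zero outside the interval. No metric does better than
relative precision. For analytic $f$, programs of size $O(\log^3(1/\eps))$ come
arbitrarily close to this constant. In this way the unchanged type system handles
exponentials, logarithms and subtraction on compact domains where they are
positive.

In the other direction, the sine integral has condition number at most $1$, and
one of these programs evaluates it with actual error at most $4\eps$. Yet the
best bound that can be certified, over programs of any size, is
$(1+o(1))\sqrt{2\eps}/\pi$. If the input carries one rounding error, the same
holds over all programs, including those with comparisons and unrounded
operations.
\end{abstract}

\section{Introduction}\label{sec:intro}

A programmer who receives a poor error bound from a static analysis can rewrite
the program and try again. The strength of the analysis therefore depends on the
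best bound available for a task, over all ways of programming it. This paper
computes that bound for a type system.

\paragraph{Prior work: roundoff bounds by typing.}
Kellison and Hsu~\cite{KH} introduced Numerical Fuzz, or \Lang, which adds a
graded monad for rounding to the sensitivity types of Fuzz~\cite{Fuzz}. A term of
type $M_q\,\num$ has ideal and floating-point results within distance $q$. Their
implementation uses the positive reals, Olver's relative precision
metric~\cite{Olver}, and the operations $+,\times,/,\sqrt{\ }$. It excludes
benchmarks with subtraction or transcendental functions, and its bounds for
matrix products are about twice the textbook ones. They leave open how the choice
of metric trades off against the operations that can be supported.

\paragraph{Optimal bounds: basics and challenges.}
An example of a loosely typed program says nothing about other programs for the
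same task. A lower bound must cover higher-order programs, and programs that only
approximate the target. Counting operations does not suffice either. A square
root halves the errors made before it, so arbitrarily long programs can have
bounded grade.

\paragraph{Our work: the variation of the condition number.}
The sensitivity of a function of one variable is the \emph{supremum} of the
absolute value of its condition number. We show that \Lang{} pays for the
\emph{total variation} of the condition number instead. When the condition number
is monotone and has one sign, nothing is lost, although the best programs look
unusual. When it oscillates, half of the significant digits can be impossible to
certify. We know of no published result that determines the best certifiable
bound over all programs.

All our results concern the positive reals and the standard model of rounding,
without overflow or underflow. With exact inputs we require that programs round
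every operation and make no comparisons. With rounded inputs we allow every
program.

\paragraph{Outline of paper.}
Section~\ref{sec:tour} describes the results, and Section~\ref{sec:lang} defines
the optimization problem. The remaining contributions are:
\begin{itemize}
\item A logical relation that reduces all programs and metrics to arithmetic
  expressions, and a formula for the optimal bound (Section~\ref{sec:opt}).
\item Sharp constants for elementary functions, subtraction, inner products,
  worst-case $1$-sensitive functions and the sine integral
  (Section~\ref{sec:cases}).
\item Nearly optimal programs for analytic functions on compact intervals, with
  size and exponent range polynomial in the precision (Section~\ref{sec:small}).
\item Lower bounds for larger sets of primitives (Section~\ref{sec:ext}).
\end{itemize}
Sections~\ref{sec:related} and~\ref{sec:concl} cover related work and open
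questions.

\section{A Tour of the Results}\label{sec:tour}

\subsection{Condition Numbers}
Relative precision is the metric $\RP(x,y)=|\ln(x/y)|$ on $\Rp$. It is convenient
to replace a positive function $f$ by its \emph{logarithmic form}
\[
  \hat f(t_1,\dots,t_n)=\ln f(e^{t_1},\dots,e^{t_n}).
\]
In one variable, the derivative of $\hat f$ at $\ln x$ is the signed condition
number $\kappa(x)=xf'(x)/f(x)$. The function is \emph{$s$-sensitive} if $\hat f$
is $s$-Lipschitz. For a $C^2$ function on $[a,b]$, put
\begin{equation}\label{eq:V}
  V(f)=\frac12\Bigl(|\kappa(a)|+\int_a^b|\kappa'(x)|\,dx+|\kappa(b)|\Bigr).
\end{equation}
If $\kappa$ is monotone and has one sign, then $V(f)=\max|\kappa|$.

\subsection{Two Motivating Examples}
\paragraph{The cube root.}
The iteration $y\mapsto\sqrt{\sqrt{xy}}$ converges to $x^{1/3}$. Suppose that $y$
has grade $g\eps$ and that the three operations are rounded. The next iterate then
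has grade $\bigl(\frac{g+1}{4}+\frac32\bigr)\eps$, so the grades converge to
$\frac73\eps$. Here $V=\frac13$, and $\frac73=V+2$.

This pattern is general. By Corollary~\ref{cor:main}, $V(f)+2$ is the optimal
constant as $\eps\to0$ for every continuous $f$ on a compact interval that the
four operations cannot compute exactly. The $2$ is the sum
$1+\frac12+\frac14+\cdots$ of the errors in a long chain of square roots.

\paragraph{The sine integral.}
The function $\Si(x)=\int_0^x\frac{\sin z}{z}\,dz$ has condition number
$\sin x/\Si(x)$, which stays in $[-1,1]$ and changes sign infinitely often. A
program that approximates $\Si$ to within $\delta$ must follow on the order of
$1/\delta$ oscillations. Each of them adds on the order of $\eps$ to its grade.
Theorem~\ref{thm:si} shows that the resulting bound is asymptotically
\[
  \min_{\delta>0}\Bigl(\delta+\frac{\eps}{2\pi^2\delta}\Bigr)
  =\frac{\sqrt{2\eps}}{\pi}.
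\]
At $\eps=2^{-52}$, this leading term is about $6.7\cdot10^{-9}$.

\section{Programs and Certificates}\label{sec:lang}

\subsection{The Language}
We use the calculus of~\cite[Section 3]{KH}, with types
\[
  \sigma,\tau::=\unit\mid\num\mid\sigma\times\tau\mid\sigma\otimes\tau\mid
  \sigma+\tau\mid\sigma\lin\tau\mid{!_s\sigma}\mid M_q\tau .
\]
A context gives each variable a type and a sensitivity in $[0,\infty]$. Contexts
are added and scaled pointwise, with $0\cdot\infty=0$. The typing rules are as
follows, where $v$ and $v'$ range over values.

A variable may be used if its sensitivity is at least $1$. The unit value and all
positive real constants are typed in any context. Both components of
$\langle v,v'\rangle:\sigma\times\tau$ use the same context. The pair
$(v,v'):\sigma\otimes\tau$ and the application $v\,v'$ add the contexts of their
parts. Abstraction binds a variable of sensitivity $1$, and the box
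$[v]:{!_s\sigma}$ scales the context by $s$. Injections, projections, primitives
$\kw{op}(v)$, $\kw{ret}\ v:M_0\tau$ and $\kw{rnd}\ v:M_u\,\num$ keep the context
of their argument. A monadic grade may be increased.

There are five binding forms. In each, the subject is typed in $\Gamma$, the body
in $\Theta$ extended by the bound variables, and the whole term in
$s\Gamma+\Theta$.
\begin{center}
\begin{tabular}{llll}
\hline
Form & Subject & Bound variables & Condition\\
\hline
$\kw{let}\ (x,y)=v$ & $\sigma\otimes\sigma'$ & $x:_s\sigma,\ y:_s\sigma'$ &\\
$\kw{let}\ [x]=v$ & $!_r\sigma$ & $x:_{sr}\sigma$ &\\
$\kw{case}\ v$ & $\sigma+\sigma'$ & $x:_s\sigma$ or $x:_s\sigma'$ & $s>0$\\
$\kw{let}\ x=e$ & $\sigma$ & $x:_s\sigma$ & $s>0$\\
$\kw{let-bind}(v,x.-)$ & $M_r\sigma$ & $x:_s\sigma$ &
  body $M_q\tau$, result $M_{sr+q}\tau$\\
\hline
\end{tabular}
\end{center}
Values are variables, constants, introduction forms applied to values,
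abstractions, and terms $\kw{let-bind}(\kw{rnd}\ v,x.e)$. The \emph{ideal
semantics} interprets types as sets, and reads $!_s$, $M_q$ and $\kw{rnd}$ as
identities.

\subsection{Instantiations}
Fix the unit roundoff $\eps>0$. In the standard model, all that is known about the
rounding function $\rho$ is that $\RP(x,\rho(x))\le\eps$.

\begin{definition}\label{def:inst}
An \emph{instantiation} consists of the following data.
\begin{enumerate}
\item An extended pseudo-metric $d$ on $\Rp$.
\item A grade $u<\infty$ for $\kw{rnd}$, such that $d(x,y)\le u$ whenever
  $\RP(x,y)<\eps$.
\item Types under which the four primitives are non-expansive. Square root has a
  type ${!_a\num}\lin\num$, which requires $d(\sqrt x,\sqrt{x'})\le a\,d(x,x')$.
  A binary primitive has argument type ${!_a\num}\otimes{!_b\num}$ or
  ${!_a\num}\times{!_b\num}$. The distance between its results must be at most
  the sum, or respectively the maximum, of $a\,d(x,x')$ and $b\,d(y,y')$.
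\end{enumerate}
\end{definition}

We identify $!_1\num$ with $\num$. The \emph{RP instantiation} is the one
in~\cite{KH}. It has $d=\RP$ and $u=\eps$, with $a=\frac12$ for square root and
$a=b=1$ otherwise. Addition uses $\times$, and multiplication and division use
$\otimes$.

\subsection{Certified Error}
A \emph{domain} $D\subseteq(\Rp)^n$ is a product of intervals, each of which is
either compact with nonempty interior or equal to $\Rp$. Let $f:D\to\Rp$ be
continuous. Consider a program $e:M_q\,\num$ with $n$ inputs and ideal result
$e_{id}(x)$. Its type guarantees that the floating-point result lies within
$d$-distance $q$ of $e_{id}(x)$. So the \emph{certified error} of $e$ as an
implementation of $f$ is
\[
  \sup\{\RP(f(x),y)\ :\ x\in D,\ d(e_{id}(x),y)\le q\}.
\]
In the RP instantiation, this is $q$ plus the approximation error of $e_{id}$.

\begin{definition}\label{def:opt}
We take infima of the certified error over all instantiations and over two
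classes of programs.
\begin{itemize}
\item $\opt_\eps(f)$, for \emph{exact inputs}. The inputs have type $\num$. The
  program is \emph{fully rounded}: its only primitives are the four operations
  followed by $\kw{rnd}$, with result type $M_u\,\num$.
\item $\optin_\eps(f)$, for \emph{rounded inputs}. The inputs have type
  $M_u\,\num$. The program may round wherever it likes, or not at all. It may also
  use arbitrary tests with argument type $!_\infty\num$ or
  $!_\infty(\num\otimes\num)$ and result type $\unit+\unit$.
\end{itemize}
The sensitivities of the inputs are unrestricted in both cases.
\end{definition}

Both restrictions for exact inputs are needed to make the problem nontrivial.
Without them, a program could compute exactly and round once, or look up its
answer in a table.

\subsection{Expressions}
An \emph{expression} is a tree built from the inputs and positive constants with
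$+,\times,/,\sqrt{\ }$. We also write $E$ for the function that an expression
computes, and put $\delta(f,E)=\sup_D\RP(f,E)$. The \emph{grade} $g$ and the
\emph{weight} $w$ are defined recursively:
\[
\begin{array}{c|cccc}
 & x_i & \text{constant} & E_1+E_2,\ E_1E_2,\ E_1/E_2 & \sqrt{E}\\ \hline
g & 0 & 0 & g(E_1)+g(E_2)+1 & g(E)/2+1\\
w & 1 & 0 & w(E_1)+w(E_2) & w(E)/2
\end{array}
\]
Equivalently, give a node the value $2^{-k}$ if it lies strictly below $k$ square
roots. Then $g$ sums these values over the operations, and $w$ sums them over the
occurrences of inputs.

\begin{lemma}[Compilation]\label{lem:compile}
In the RP instantiation, a straight-line program that unfolds to $E$ can be
written as a fully rounded program of grade $\eps g(E)$. It can also be written
as a program on rounded inputs of grade $\eps w(E)$.
\end{lemma}
\begin{proof}
Write each instruction as
$\kw{let}\ z=\kw{op}_{fp}(v)\ \kw{in}\ \kw{let-bind}(z,y.-)$, where
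$\kw{op}_{fp}$ is the rounded operation, and finish with $\kw{ret}$. Type the
instructions from last to first. The sensitivity of each variable is then the
total value of its copies in $E$. Each instruction adds $\eps$ times the
sensitivity of its result to the grade. For the second claim, bind the inputs
with $\kw{let-bind}$ and use unrounded operations.
\end{proof}

\section{A Logical Relation and the Optimal Bound}\label{sec:opt}

We first show that nothing improves on Lemma~\ref{lem:compile}. We then compare
grade with weight, and finally compute the least weight in one variable.

\subsection{The Modulus of a Metric}
Fix an instantiation. Put $\phi(0)=0$ and
$\phi(s)=\sup\{d(x,y):\RP(x,y)<s\}$ for $s>0$. This function is nondecreasing,
and $\phi(\eps)\le u$. Inserting an intermediate point shows that it is
subadditive, so it is finite. If it vanishes at some $s>0$, then $d=0$ everywhere
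and every certified error is infinite. We therefore assume $\phi(s)>0$ for $s>0$.

\begin{lemma}\label{lem:modulus}
Every binary primitive has $a,b\ge1$. Square root satisfies
$\phi(s/2)\le a\phi(s)$. If multiplication is typed with $\times$, then
$\phi(2s)\le\max(a,b)\phi(s)$.
\end{lemma}
\begin{proof}
Let $\RP(z,z')<s$. We can obtain $z$ and $z'$ from a binary primitive by fixing
either argument and moving the other by less than $s$ in RP. For multiplication
and division, fix an argument at $1$. For addition, fix it at a sufficiently small
number. Hence $\phi(s)\le a\phi(s)$ and $\phi(s)\le b\phi(s)$. The other two
claims follow in the same way, by writing $z=\sqrt{z^2}$ and $z=\sqrt z\sqrt z$.
\end{proof}

\subsection{From Programs to Expressions}
Let $\mu=g$ for exact inputs and $\mu=w$ for rounded inputs. The \emph{charge} of
an expression is $\ch(E)=\phi(\eps\mu(E))$.

A single number cannot track charges through the typing rules. The components of a
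$\times$-pair share their context, but adding them may require both of their
charges. We therefore record \emph{which} expressions a value uses. A
\emph{usage} $c$ is a finitely supported map from expressions to $[0,\infty]$.
Its \emph{size} is $|c|=\sum_Ec(E)\ch(E)$. Size is linear in $c$, and usages of
infinite size exist.

A \emph{family} of type $\tau$ is a map from $D$ to the ideal interpretation of
$\tau$. Pairing, injection and application act on families pointwise.

\begin{definition}
We define sets of families $\cV_\tau(c)$ by induction on $\tau$, and write
$\cT_\tau(r)=\bigcup_{|c|\le r}\cV_\tau(c)$. If $|c|=\infty$, then $\cV_\tau(c)$
contains all families. Otherwise $\cV_\unit(c)$ contains the unique family, and
\begin{align*}
\cV_\num(c)&=\{E|_D : c(E)\ge1\text{ or }\ch(E)=0\},\\
\cV_{\sigma\times\tau}(c)&=\cV_\sigma(c)\times\cV_\tau(c),\\
\cV_{\sigma\otimes\tau}(c)&=\textstyle\bigcup_{c_1+c_2\le c}
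  \cV_\sigma(c_1)\times\cV_\tau(c_2),\\
\cV_{\sigma+\tau}(c)&=\kw{inl}\,\cV_\sigma(c)\cup\kw{inr}\,\cV_\tau(c),\\
\cV_{!_s\sigma}(c)&=\textstyle\bigcup_{sc'\le c}\cV_\sigma(c'),\\
\cV_{\sigma\lin\tau}(c)&=\{h : h\,z\in\cT_\tau(|c|+|c'|)
  \text{ for all }c'\text{ and }z\in\cV_\sigma(c')\},\\
\cV_{M_q\tau}(c)&=\cT_\tau(|c|+q).
\end{align*}
\end{definition}
These sets grow with $c$, and $\cT_{M_q\tau}(r)\subseteq\cT_\tau(r+q)$.

\begin{lemma}[Primitives]\label{lem:prim}
Apply an arithmetic primitive to a family in $\cV_\sigma(c)$, where $\sigma$ is
its argument type. The result lies in $\cT_\num(|c|+u)$ if $\mu=g$, and in
$\cT_\num(|c|)$ if $\mu=w$.
\end{lemma}
\begin{proof}
We may assume $|c|<\infty$. It suffices to find an expression for the result
whose charge is within the stated bound. When $\mu=g$, the summand $1$ in the
recursion for $g$ costs at most $\phi(\eps)\le u$ by subadditivity. We show that
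the rest costs at most $|c|$.

For the square root of $E$, the rest is
$\phi(\eps\mu(E)/2)\le a\ch(E)\le|c|$. Next consider a binary primitive applied
to $E_1$ and $E_2$. If it is typed with $\otimes$, or if $E_1$ and $E_2$ are
distinct expressions, then $a\ch(E_1)+b\ch(E_2)\le|c|$. Subadditivity and
$a,b\ge1$ give the claim.

The remaining case is a $\times$-pair with $E_1=E_2=E$, where
$\max(a,b)\ch(E)\le|c|$. Represent the sum by $2\cdot E$, the quotient by $1$,
and the product by $E\cdot E$. Lemma~\ref{lem:modulus} gives the claim in each
case.
\end{proof}

\begin{lemma}[Fundamental property]\label{lem:fund}
Let $\Gamma\vdash e:\tau$ use only the primitives allowed in the chosen class of
programs. For each $x:_{s_x}\sigma$ in $\Gamma$, choose a family in
$\cV_\sigma(c_x)$, and put $c=\sum_xs_xc_x$. Then the ideal denotation of $e$ on
these families lies in $\cT_\tau(|c|)$. If $e$ is a value, it lies in
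$\cV_\tau(c)$.
\end{lemma}
\begin{proof}
By induction on the typing derivation. We may assume $|c|<\infty$. Variables and
subsumption follow from monotonicity, and constants have charge $0$. Pairs,
injections, boxes, abstractions, applications and projections follow directly
from their clauses. For $\kw{ret}$ and $\kw{rnd}$, use
$\cV_\tau(c)\subseteq\cV_{M_q\tau}(c)$. Arithmetic is covered by
Lemma~\ref{lem:prim}.

Tests occur only when $\mu=w$. The argument of a test has a usage $c'$ with
$\infty\cdot c'\le c$, so $|c'|=0$. The tested expressions then have weight $0$
and are constant. Hence the outcome is a constant injection.

For the binding forms, write $c=sc_\Gamma+c_\Theta$, where $c_\Gamma$ is the
usage of the subject.
\begin{description}
\item[Tensor and box elimination.] If $|c_\Gamma|=\infty$, then $s=0$. Give the
  bound variables usages of infinite size, which are multiplied by $0$.
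  Otherwise, the clause for the subject supplies usages for the bound variables
  that contribute at most $sc_\Gamma$ to the body. In both cases, apply the
  induction hypothesis to the body.
\item[Case.] Since $s>0$, we have $|c_\Gamma|<\infty$. So the subject uses the
  same injection throughout $D$, and its content has usage $c_\Gamma$. Apply the
  induction hypothesis to that branch.
\item[Let.] The subject has some usage $c'$ with $|c'|\le|c_\Gamma|$. The body
  lies in $\cT_\tau(s|c'|+|c_\Theta|)\subseteq\cT_\tau(|c|)$.
\item[Let-bind.] A subject of type $M_r\sigma$ lies in $\cV_\sigma(c')$ for some
  $c'$ with $|c'|\le|c_\Gamma|+r$. So the body lies in
  \[
    \cT_{M_q\tau'}(|c|+sr)\subseteq\cT_{\tau'}(|c|+sr+q)
    =\cV_{M_{sr+q}\tau'}(c).\qedhere
  \]
\end{description}
\end{proof}

\begin{theorem}[Normal form]\label{thm:normal}
For every continuous $f:D\to\Rp$,
\[
  \opt_\eps(f)=\inf_E\bigl(\delta(f,E)+\eps g(E)\bigr),\qquad
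  \optin_\eps(f)=\inf_E\bigl(\delta(f,E)+\eps w(E)\bigr).
\]
Both infima are approached in the RP instantiation, so no other metric improves
them.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:compile} gives the upper bounds. For the lower bounds, take a
program of grade $q$. If $q=\infty$, its certified error is infinite, so assume
$q<\infty$. An exact input lies in $\cV_\num(0)$ because $g(x_i)=0$. A rounded
input lies in $\cV_{M_u\num}(0)$ because $\ch(x_i)=\phi(\eps)\le u$.

By Lemma~\ref{lem:fund}, $e_{id}$ equals an expression $E$ on $D$, with
$\phi(\eps\mu(E))\le q$. Every $d$-ball of radius $q$ thus contains the
concentric open RP-ball of radius $\eps\mu(E)$. The certified error is therefore
at least $\delta(f,E)+\eps\mu(E)$.
\end{proof}

\subsection{Grade and Weight}
The grade of an expression can be far larger than its weight. To remove the
excess, we compute the $N$th power of the result and finish with $\log_2N$ square
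roots. Any fixed number of rounding errors before these roots is divided by $N$.

\begin{lemma}[Rescaling]\label{lem:scale}
For every expression $E$ and every $\eta>0$, there is an expression $E'$ with
$\RP(E,E')\le\eta$ on $(\Rp)^n$ and $g(E')\le w(E)+2+\eta$.
\end{lemma}
\begin{proof}
We prove the following by induction on $E$. For every $\eta>0$ there is a $C$ such
that, for all large $N=2^j$, some expression $E_N$ satisfies
\[
  |\hat E_N/N-\hat E|\le\eta\quad\text{and}\quad g(E_N)\le Nw(E)+C .
\]
For an input take $x_i^N$, which has grade $N-1$. For a constant take its $N$th
power. Products, quotients and square roots commute with $N$th powers.

Now let $E=A+B$. If $\xi$ is a standard logistic random variable, then
\[
  \ln(e^y+e^z)=\mathbb{E}\max(y+\xi,z).
\]
Indeed, both sides have the same derivative in $y$, and both tend to $z$ as
$y\to-\infty$. Approximate $\xi$ in $L^1$ to within $\eta/3$ by a variable with
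$2^k$ equally likely values $\xi_i$. Take $A_N$ and $B_N$ with error $\eta/3$,
and put
\[
  E_N=\Bigl(\prod_{i=1}^{2^k}\bigl(e^{N\xi_i}A_N+B_N\bigr)\Bigr)^{2^{-k}} .
\]
Since $N^{-1}\ln(e^{Ny}+e^{Nz})$ is within $(\ln2)/N$ of $\max(y,z)$, the error
is at most $\eta$ for large $N$. Also $g(E_N)\le g(A_N)+g(B_N)+5$. This completes
the induction.

Finally, apply $j$ square roots to $E_N$. The result has grade at most
$w(E)+C/N+2$.
\end{proof}

Rounding the constants in this construction would only increase $C$. So exact
constants are not needed for the upper bound below.

Define the \emph{limiting weight} of $f$ by
\[
  S(f)=\lim_{\eta\to0}\ \inf\{w(E):\delta(f,E)\le\eta\}\in[0,\infty].
\]
Theorem~\ref{thm:normal} gives $\optin_\eps(f)\le\eps S(f)$, and
$\optin_\eps(f)/\eps\to S(f)$ as $\eps\to0$.

\begin{theorem}[The cost of rounding]\label{thm:two}
For every continuous $f:D\to\Rp$ and every $\eps>0$,
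\[
  \optin_\eps(f)-\eps\le\opt_\eps(f)\le\optin_\eps(f)+2\eps .
\]
If no expression equals $f$ on $D$, then
$\lim_{\eps\to0}\opt_\eps(f)/\eps=S(f)+2$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:scale}. For the lower bound, consider
the \emph{slack} $\ell(E)=w(E)+2-g(E)$. It is $3$ at inputs and $2$ at constants.
It is $\ell(E_1)+\ell(E_2)-3$ at a binary node, and a square root halves it. By
induction $\ell\le3$, that is, $g\ge w-1$. This proves the inequalities, and
also the limit when $S(f)=\infty$.

Suppose that $S(f)<\infty$ and $\liminf\opt_\eps(f)/\eps<S(f)+2$. Then there are
$\gamma>0$ and expressions $E_j$ with $\delta(f,E_j)\to0$ and
$g(E_j)\le S(f)+2-2\gamma$. For large $j$ we have $w(E_j)\ge S(f)-\gamma$, so
$\ell(E_j)\ge\gamma$.

The slack of a binary node is at most that of either child. So if a node of $E_j$
lies below $k$ square roots, then $\gamma\le\ell(E_j)\le3\cdot2^{-k}$. Every
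operation therefore contributes at least $\gamma/3$ to $g(E_j)$. Hence the $E_j$
have bounded size. Passing to a subsequence, we may assume that they differ only
in their constants.

Fix $x_0\in D$. We claim that, for any sequence of expressions with a common
shape, a subsequence of $E_j/E_j(x_0)$ converges pointwise to an expression. This
follows by induction on the shape, and only sums need an argument. If
$E_j=A_j+B_j$, then
\[
  \frac{E_j}{E_j(x_0)}=\lambda_j\frac{A_j}{A_j(x_0)}
  +(1-\lambda_j)\frac{B_j}{B_j(x_0)}\qquad\text{with }\lambda_j\in[0,1].
\]
Pass to a subsequence on which $\lambda_j$ also converges, and drop a summand if
its coefficient tends to $0$. The claim shows that $f$ equals an expression
on $D$.
\end{proof}

\subsection{Functions of One Variable}
We extend \eqref{eq:V} to continuous functions. Let $F$ be continuous on an
interval, and let $T=\{t_0<\dots<t_k\}$ lie in that interval. Write $m_j$ for the
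slope of the chord of $F$ over $[t_{j-1},t_j]$, and set $m_0=m_{k+1}=0$. Define
\[
  V_T[F]=\frac12\sum_{j=0}^k|m_{j+1}-m_j|,\qquad V[F]=\sup_TV_T[F],\qquad
  V(f)=V[\hat f].
\]
Then $V[\cdot]$ is a seminorm, possibly infinite, and it is lower semicontinuous
under pointwise limits. Enlarging $T$ cannot decrease $V_T$. For $C^1$ functions
and for piecewise linear ones, $V[F]$ is half the total variation of $F'$ with
the value $0$ attached at both ends. This agrees with \eqref{eq:V}.

We will use one more property. If $m_1,\dots,m_k$ are the chord slopes of $F$
over any non-overlapping intervals, listed from left to right, then
\begin{equation}\label{eq:alt}
  V[F]\ge\Bigl|\sum_{j=1}^k(-1)^jm_j\Bigr| .
\end{equation}
To see this, set $m_0=m_{k+1}=0$ and write the sum as
$\frac12\sum_{j=0}^k(-1)^j(m_j-m_{j+1})$.

\begin{lemma}\label{lem:var}
Every expression in one variable satisfies $V(E)\le w(E)$.
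\end{lemma}
\begin{proof}
It suffices to work on a compact interval $[\alpha,\beta]$ in logarithmic
coordinates. We have $V(x)=1$, and $V$ vanishes on constants. Products, quotients
and square roots follow from the seminorm property.

For sums, note that a function which starts and ends at $0$ rises as much as it
falls. So for smooth $H$,
\[
  V[H]=H'(\alpha)^-+\int_\alpha^\beta(H'')^-\,dt+H'(\beta)^+ ,
\]
where $z^\pm=\max(\pm z,0)$. If $H=\ln(e^A+e^B)$ and $\lambda=e^{A-H}$, then
\[
  H'=\lambda A'+(1-\lambda)B',\qquad
  H''=\lambda A''+(1-\lambda)B''+\lambda(1-\lambda)(A'-B')^2 .
\]
The last term is nonnegative. Thus each of the three terms in $V[H]$ is at most
the sum of the corresponding terms for $A$ and $B$.
\end{proof}

For the converse we need a smooth ramp that uses its argument only once. Let $N$
be a power of two and let $\alpha<\beta$. With $y=x^N$, $P=e^{-N\alpha}$ and
$Q=e^{-N\beta}$, put
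\begin{equation}\label{eq:ramp}
  R_{\alpha,\beta}=1+\frac{P-Q}{Q+1/y}=\frac{1+Py}{1+Qy}.
\end{equation}
The first form is an expression of weight $N$ and grade $N+3$. The second shows
that $\hat R_{\alpha,\beta}/N$ converges uniformly on $\R$, as $N\to\infty$, to
an antiderivative of $\mathbf 1_{(\alpha,\beta)}$. For unbounded intervals, we
get the same weight and convergence from $1+Py$ if only $\beta$ is infinite, from
$1/(Q+1/y)$ if only $\alpha$ is infinite, and from $y$ if both are.

Call $G$ \emph{admissible} if it is continuous on a compact interval, or if it is
continuous on $\R$ and has affine asymptotes with dyadic rational slopes at both
ends. By induction, logarithmic forms of expressions are admissible.

\begin{theorem}[Variation formula]\label{thm:var}
Let $D$ be a one-dimensional domain and let $f:D\to\Rp$ be continuous. If
$\hat f$ is admissible, then $S(f)=V(f)$. In all cases,
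\[
  \optin_\eps(f)=\inf_{G\text{ admissible}}
  \bigl(\|\hat f-G\|_\infty+\eps V[G]\bigr).
\]
\end{theorem}
\begin{proof}
The lower bounds follow from Lemma~\ref{lem:var}, lower semicontinuity and
Theorem~\ref{thm:normal}. For the upper bounds, we approximate an admissible $G$
uniformly by expressions of weight at most $V[G]+\eta$, for any $\eta>0$.

Interpolate $G$ linearly on a sufficiently fine and wide finite set. On $\R$,
continue the interpolant with the asymptotic slopes, which are limits of chord
slopes. The interpolant is uniformly close to $G$, and its variation is at most
$V[G]$. Perturb its finitely many interior slopes to make them dyadic, and call
the result $H$. We can keep $H$ close to $G$, with $V[H]\le V[G]+\eta$.

The jumps of $H'$, including those at the two ends, sum to zero. Matching upward
with downward jumps gives
\[
  H'=\sum_k\pm\lambda_k\mathbf 1_{(\alpha_k,\beta_k)},\qquad
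  \sum_k\lambda_k=V[H],
\]
with positive dyadic $\lambda_k$. A constant multiple of
$\prod_kR_{\alpha_k,\beta_k}^{\pm\lambda_k/N}$ is an expression of weight $V[H]$.
Its logarithmic form converges uniformly to $H$.
\end{proof}

Theorems~\ref{thm:two} and~\ref{thm:var} together give the optimal constant.

\begin{corollary}[Optimal constant]\label{cor:main}
Let $f:[a,b]\to\Rp$ be continuous, where $0<a<b<\infty$. Then
$\opt_\eps(f)\le(V(f)+2)\eps$ for all $\eps>0$. If no expression equals $f$ on
$[a,b]$, then
\[
  \lim_{\eps\to0}\frac{\opt_\eps(f)}{\eps}=V(f)+2 .
\]
\end{corollary}

\section{Case Studies}\label{sec:cases}

\paragraph{Example: Elementary Functions.}
An expression in one variable is algebraic, analytic and positive on all of
$\Rp$, and it grows like a dyadic power at infinity. So none of the following
functions equals an expression on an interval. Each has a monotone condition
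number, and Corollary~\ref{cor:main} gives the last column.
\begin{center}
\begin{tabular}{lll}
\hline
$f$ on $[a,b]$ & Restriction & $\lim\opt_\eps(f)/\eps$\\
\hline
$x^r$ & $r$ not a dyadic rational & $|r|+2$\\
$e^x$ & & $b+2$\\
$\ln x$ & $a>1$ & $1/\ln a+2$\\
$\ln(1+x)$ & & $a/((1+a)\ln(1+a))+2<3$\\
$1-x$ & $b<1$ & $b/(1-b)+2$\\
$\sin x$ & $a\le\pi/2\le b<\pi$ & $a\cot a-b\cot b+2$\\
\hline
\end{tabular}
\end{center}
A polynomial of degree $k$ with positive coefficients has an increasing condition
number with values in $[0,k]$. On a compact interval it therefore has
$\opt_\eps\le(k+2)\eps$. Horner's scheme without fused operations has grade
$2k\eps$.

\paragraph{Example: Subtraction and Inner Products.}
Let $w_i(E)$ be the part of the weight contributed by $x_i$. An induction gives
$|\partial_i\hat E|\le w_i(E)$. Passing to limits, $S(f)$ is at least the sum of
the Lipschitz constants of $\hat f$ in its separate variables.

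\begin{proposition}\label{prop:sub}
\leavevmode
\begin{enumerate}
\item Let $D$ be a compact two-dimensional domain on which $x_2/x_1$ has maximum
  $r<1$. Then $\opt_\eps(x_1-x_2)/\eps\to\frac{1+r}{1-r}+2$ as $\eps\to0$.
\item Over all positive inputs, $\opt_\eps$ equals $(k-1)\eps$ for a sum of $k$
  numbers, and $(2k-1)\eps$ for an inner product of length $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) The two Lipschitz constants are $1/(1-r)$ and $r/(1-r)$. Conversely, write
$x_1-x_2=x_1(1-z)$ with $z=x_2/x_1$. By Theorem~\ref{thm:var}, $1-z$ has limiting
weight $r/(1-r)$ in $z$. Substituting $x_2/x_1$ doubles this weight, and the
factor $x_1$ adds $1$. Hence $S=(1+r)/(1-r)$. An expression equal to $x_1-x_2$ on
$D$ would equal it everywhere by analyticity, which contradicts positivity. Now
apply Theorem~\ref{thm:two}.

(2) As one input tends to infinity, the logarithmic form of either function grows
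with slope $1$. So every $E$ with $\delta(f,E)<\infty$ has $w_i(E)\ge1$ for all
$i$. The inequality $g\ge w-1$ gives the lower bounds, and the usual expressions
attain them.
\end{proof}

The quantity $(1+r)/(1-r)$ is the largest value on $D$ of the classical condition
number of subtraction. The bounds in (2) are the ones reported for summation and
matrix multiplication in~\cite{KH}. Thus no fully rounded program and no
instantiation removes the gap observed there for matrix products.

\paragraph{Example: The Worst $1$-Sensitive Function.}
Good conditioning guarantees only half of the digits.

\begin{theorem}\label{thm:worst}
Let $L=\ln(b/a)$. With the supremum taken over all $1$-sensitive
$f:[a,b]\to\Rp$,
\[
  \Bigl|\sup_f\opt_\eps(f)-\sqrt{\eps L/2}\Bigr|\le2\eps .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:two}, it suffices to show that $\sup_f\optin_\eps(f)$ lies
between $\sqrt{\eps L/2}-\eps$ and $\sqrt{\eps L/2}$.

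For the lower bound, let $k=\lfloor\sqrt{L/(2\eps)}\rfloor$. We may assume
$k\ge1$. Let $\hat f$ be a zigzag with $k$ equal pieces of slopes $\pm1$. If
$\|\hat f-G\|_\infty=\delta$, then \eqref{eq:alt} gives
$V[G]\ge k(1-2\delta k/L)$. Hence
\[
  \delta+\eps V[G]\ge\eps k+\delta(1-2\eps k^2/L)\ge\eps k .
\]

For the upper bound we use a taut string. Take a grid $t_0,\dots,t_k$ on
$[\ln a,\ln b]$ with step $h=L/k$. Let $G$ be linear between grid points, with
slopes $m_j$, and put $z_j=G(t_j)-\hat f(t_j)$. Choose $G$ to minimize
$\sum m_j^2$ subject to $|z_j|\le\delta$. With $m_0=m_{k+1}=0$, optimality forces
$z_j=\delta$ when $m_{j+1}>m_j$, and $z_j=-\delta$ when $m_{j+1}<m_j$. Let
$s_j\in[-1,1]$ be the chord slopes of $\hat f$. Summation by parts gives
\[
  2\delta V[G]=\sum_{j=0}^kz_j(m_{j+1}-m_j)=h\sum_{j=1}^km_j(s_j-m_j)\le L/4 .
\]
So $\optin_\eps(f)\le\delta+h+\eps L/(8\delta)$. Let $h\to0$ and take
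$\delta=\sqrt{\eps L/8}$.
\end{proof}

\paragraph{Example: The Sine Integral.}
The zigzag above depends on $\eps$. The sine integral is a single function that
shows the same loss at every sufficiently high precision.

The lobes of $\sin x/x$ alternate in sign and decrease in area. So for
$x\ge k\pi$, the value $\Si(x)$ lies between $\Si(k\pi)$ and $\Si((k+1)\pi)$. In
particular, $\Si(x)\ge\Si(2\pi)>1$ for $x\ge\pi$. On $(0,\pi]$ the integrand
decreases, so $\Si(x)\ge\sin x$. Thus $\kappa(x)=\sin x/\Si(x)$ satisfies
$|\kappa|\le1$ everywhere.

\begin{theorem}\label{thm:si}
On the domain $\Rp$, both $\opt_\eps(\Si)$ and $\optin_\eps(\Si)$ equal
\[
  \frac{\sqrt{2\eps}}{\pi}+O(\eps^{3/4})\qquad\text{as }\eps\to0 .
\]
However, for every $\eps$ there is a fully rounded program whose floating-point
result, in the standard model with unbounded exponents, is within $4\eps$ of
$\Si(x)$ in RP for all exact inputs $x>0$.
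\end{theorem}
\begin{proof}
Let $F=\widehat{\Si}$, and let $I_k=[k\pi,(k+1)\pi]$ for $k\ge1$. In the interior
of $I_k$, the sign of $\kappa$ is $(-1)^k$. There $(\ln|\sin x|)''\le-1$, while
$|(\ln\Si)''|\le1/\pi+2/\pi^2<1$. So $|\kappa|$ is log-concave on $I_k$, and
hence unimodal.

Fix a small $\delta>0$ and put
\[
  a_k(\lambda)=\int_{I_k}(|\kappa(x)|-\lambda)^+\,\frac{dx}{x}.
\]
The number $a_k(0)$ is the absolute change of $\ln\Si$ over $I_k$, so it
decreases to $0$ with $k$. Let $K$ be the first index with $a_K(0)\le2\delta$.
For $k<K$, define $\lambda_k\in(0,1)$ by $a_k(\lambda_k)=2\delta$. Let
$\Sigma(\delta)=\sum_{k<K}\lambda_k$. We show that $\Sigma(\delta)$ is, up to
$O(1)$, the least variation of a function within $\delta$ of $F$.

\emph{Lower bound on the variation.} The set where $|\kappa|\ge\lambda_k$ is a
subinterval of $I_k$, of logarithmic length $h_k$, say. Across it, $F$ changes by
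$(-1)^k(2\delta+\lambda_kh_k)$. If $\|F-G\|_\infty\le\delta$, the chord slope
$m_k$ of $G$ there satisfies $(-1)^km_k\ge\lambda_k$. By \eqref{eq:alt},
$V[G]\ge\Sigma(\delta)$.

\emph{Upper bound on the variation.} Put $G=F-\delta$ for $x\le\pi$. On $I_k$
with $k<K$, continue $G$ with slope $(-1)^k\min(|\kappa|,\lambda_k)$ in the
variable $t=\ln x$. On each of these intervals, $G-F$ moves monotonically from
one end of $[-\delta,\delta]$ to the other. Keep $G$ constant for $x\ge K\pi$.
All remaining values of $F$ lie between its values at the ends of $I_K$, so they
are within $\delta$ of this constant.

The function $G$ is admissible, with asymptotic slopes $1$ and $0$. Since
$\kappa$ extends smoothly to $[0,\pi]$ and $|\kappa|$ is unimodal on each $I_k$,
we have $V[G]=\Sigma(\delta)+O(1)$.

\emph{Evaluating the sum.} We have $\Si(x)=\pi/2+O(1/x)$. So, uniformly for
$\lambda\in[0,1]$,
\[
  a_k(\lambda)=\frac{A(\lambda)}{k}+O(k^{-2}),\qquad
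  A(\lambda)=\frac1\pi\int_0^\pi\Bigl(\frac2\pi\sin\theta-\lambda\Bigr)^+d\theta .
\]
The condition $a_k(\lambda)>2\delta$ says exactly that $k<K$ and
$\lambda_k>\lambda$. For $k\ge\delta^{-1/2}$ it reads
$2\delta k<A(\lambda)+O(\delta^{1/2})$. It therefore holds for
$A(\lambda)/(2\delta)+O(\delta^{-1/2})$ indices. Integrating this count over
$\lambda\in[0,1]$ gives
\[
  \Sigma(\delta)=\frac1{2\pi\delta}\int_0^\pi\frac{2\sin^2\theta}{\pi^2}\,d\theta
  +O(\delta^{-1/2})=\frac{1+O(\delta^{1/2})}{2\pi^2\delta}.
\]
Now minimize $\delta+\eps\Sigma(\delta)$. The choice $\delta=\sqrt{\eps/2}/\pi$
gives $\sqrt{2\eps}/\pi+O(\eps^{3/4})$. Values $\delta>\sqrt\eps$ are worse. For
$\delta\le\sqrt\eps$, the inequality of arithmetic and geometric means gives the
matching lower bound. Theorems~\ref{thm:var} and~\ref{thm:two} finish the first
claim.

\emph{An accurate program.} The function $F$ is $1$-Lipschitz and has asymptotes
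of slopes $1$ and $0$. So for a sufficiently fine and wide grid
$t_0<\dots<t_k$, it is within $\eps/4$ of
\[
  H(t)=\max\Bigl(\max_{j<k}\bigl(F(t_j)+\min(t-t_j,\,t_j-t)\bigr),\
  F(t_k)+\min(t-t_k,\,0)\Bigr).
\]
Move the constants inside the minima. Replace each $c\pm t$ by
$e^{Nc}x^{\pm N}$, and each constant $c$ by $e^{Nc}$. Replace $\max(y,z)$ by
$y+z$, and $\min(y,z)$ by $1/(1/y+1/z)$. Finish with $\log_2N$ square roots. As
$N\to\infty$, the logarithmic form of the ideal result converges uniformly to
$H$.

Computing $x^N$ makes an error of at most $(N-1)\eps$. Each later operation
before the roots adds at most $\eps$ to the \emph{larger} of its operands'
errors. The number $C$ of these operations does not depend on $N$. The total
roundoff error is thus at most $(1+C/N+2)\eps$, and a large $N$ gives the claim.
\end{proof}

The program in this proof is accurate because a sum inherits only the larger of
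two relative errors. The rule for $\kw{let-bind}$ adds the two errors instead.
The lower bound shows that reprogramming cannot avoid this loss.

\section{Implementations of Polynomial Size}\label{sec:small}

Lemma~\ref{lem:scale} controls neither the size of a program nor the magnitude of
its intermediate results. For analytic functions we can control both. Let
$p=\lceil\log_2(1/\eps)\rceil$.

\begin{theorem}\label{thm:small}
Let $f$ be positive and real-analytic on a neighborhood of a compact interval
$[a,b]\subset\Rp$, and let $\gamma>0$. For all small $\eps$, there is a fully
rounded straight-line program in the RP instantiation with certified error at most
$(V(f)+2+\gamma)\eps$. It has $O(p^3)$ operations, and its constants and
intermediate results have logarithms of magnitude $O(p^3)$. The implied constants
depend on $f$, the interval and $\gamma$.

The same holds for the subtraction in Proposition~\ref{prop:sub}, with
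$(1+r)/(1-r)$ in place of $V(f)$.
\end{theorem}

In particular, $O(\log p)$ exponent bits are enough to prevent overflow and
underflow.

\begin{proof}
Let $F=\hat f$. Choose $h>0$ such that $F$ is holomorphic near
$J=[\alpha,\beta]=[\ln a-h,\ln b+h]$ and $V[F|_J]\le V(f)+\gamma/2$. Let $N$ be a
power of two with $3p\le Nh<6p$. Write $\sigma(z)=1/(1+e^{-z})$. Throughout,
$t\in[\ln a,\ln b]$.

\emph{An integral representation.} For $\tau\in J$, define the real number
\[
  \kappa_N(\tau)=\frac N{2\pi}\int_{-\pi/N}^{\pi/N}F'(\tau+iy)\,dy .
\]
Integrate $F'(\zeta)\cdot N/(e^{N(\zeta-t)}-1)$ around the rectangle
$J+i[-\pi/N,\pi/N]$. The only pole is at $t$, with residue $F'(t)$. On the
horizontal sides $\zeta=\tau\pm i\pi/N$, the second factor equals
$-N\sigma(N(t-\tau))$. It is $-N+O(Ne^{-Nh})$ on the left side and $O(Ne^{-Nh})$
on the right. Therefore
\begin{align}
  F'(t)&=\kappa_N(\alpha)+\int_J\kappa_N'(\tau)\,\sigma(N(t-\tau))\,d\tau
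  +O(e^{-Nh})\notag\\
  &=\int\sigma(N(t-\tau))\,d\nu(\tau)+O(\eps^3),\label{eq:rep}
\end{align}
where the signed measure $\nu$ is the distributional derivative of
$\kappa_N\mathbf 1_J$. It has total mass $0$. Since $\kappa_N\to F'$ in $C^1(J)$,
its positive and negative parts each have mass $V[F|_J]+o(1)$.

\emph{Discretization.} Cut $J$ into $O(N)$ intervals of length at most $1/N$. On
each one, replace the positive and negative parts of $\nu$ by positive measures
with $O(p)$ atoms and the same moments of orders $0,\dots,3p$. Such measures exist
by Carath\'eodory's theorem.

The function $\tau\mapsto\sigma(N(t-\tau))$ is holomorphic and bounded by $1$ for
$|\operatorname{Im}\tau|\le\pi/(2N)$. On each interval, its Taylor polynomial of
degree $3p$ at the midpoint thus has error at most $\pi^{-3p}$. So
\eqref{eq:rep} remains valid, now with $O(p^2)$ atoms.

Move the atoms to the nearest multiples of $\eps^4$. Match positive with negative
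mass greedily, and discard pairs at the same location. This gives $O(p^2)$ pairs
$\alpha_k<\beta_k$ with masses $\lambda_k$. Split pairs so that $\lambda_k<1$,
and truncate each $\lambda_k$ to $4p$ binary digits. These steps change
\eqref{eq:rep} by $O(\eps^3)$.

By \eqref{eq:ramp}, the derivative of $\hat R_{\alpha_k,\beta_k}/N$ is
$\sigma(N(t-\alpha_k))-\sigma(N(t-\beta_k))$. Let $R_k$ be this ramp or its
reciprocal, according to the signs of the pair. Integration gives
\[
  F(t)=c+\frac1N\sum_k\lambda_k\hat R_k(t)+O(\eps^3),\qquad
  \sum_k\lambda_k\le V(f)+\frac\gamma2+o(1),
\]
with $c=O(1)$ and $g(R_k)\le N+4$.

\emph{The program.} Compute $x^N$ by repeated squaring, and then compute the
$R_k$. Put $Z_{4p+1}=1$. For $i=4p,\dots,1$, compute
\[
  Z_i=\Bigl(Z_{i+1}\prod_{k:\ \text{digit $i$ of $\lambda_k$ is }1}R_k\Bigr)^{1/2}.
\]
Then $Z_1=\prod_kR_k^{\lambda_k}$ and $g(Z_1)\le(N+5)\sum_k\lambda_k+2$. Return
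$(e^{Nc}Z_1)^{1/N}$. Its grade is at most $\sum_k\lambda_k+2+O(1/N)$, and its
approximation error is $O(\eps^3)$. Lemma~\ref{lem:compile} gives the claimed
bound.

There are $O(p)$ stages with $O(p^2)$ products each. The constants and the values
inside the ramps have logarithms $O(p)$. For $P-Q$, this uses
$\beta_k-\alpha_k\ge\eps^4$. The partial products therefore have logarithms
$O(p^3)$. Every intermediate expression has grade $O(p^3)$, so the same bound
holds for the floating-point values.

For subtraction, apply the construction to $1-z$. Compute $z^N$ as
$x_2^N/x_1^N$, which has grade $2N-1$, and multiply by $x_1^N$ before the final
roots. The grade becomes $1+2\sum_k\lambda_k+2+O(1/N)$. Running the construction
with $\gamma/2$ gives the claim.
\end{proof}

Rounding the constants adds only $O(\eps/N)$ to the certified error.

\section{Extending the Signature}\label{sec:ext}

One might hope to escape Theorem~\ref{thm:si} by adding library functions as
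primitives. Many of them do not help.

\begin{proposition}\label{prop:ext}
Extend the RP instantiation with a fused multiply-add on $\otimes$-triples, and
with finitely many continuous primitives $h_j:{!_{s_j}\num}\lin\num$ such that
$V(h_j)\le s_j$ on $\Rp$ and $0<s_j<\infty$. In a fully rounded program, each
application of a new primitive is rounded once. Then, in both classes of
Definition~\ref{def:opt}, the least certified error for $\Si$ is still
$\Theta(\sqrt\eps)$.
\end{proposition}
\begin{proof}
The upper bound is inherited from Theorem~\ref{thm:si}. For the lower bound, add
the new operations to expressions. Put $w(h_j(E))=s_jw(E)$ and
$g(h_j(E))=s_jg(E)+1$. At a fused node, add the three weights, and add $1$ to the
sum of the three grades. Since $\phi(s)=s$, Lemma~\ref{lem:prim} holds for the
new primitives. Hence so do the lower bounds in Theorem~\ref{thm:normal}.

On any compact interval, Theorem~\ref{thm:var} approximates $h_j$ by ordinary
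expressions of weight at most $s_j+o(1)$. Substitution multiplies weights. So an
extended expression $E$ is, on compact intervals, a limit of ordinary ones of
weight at most $w(E)+o(1)$. Lower semicontinuity gives $V(E)\le w(E)$. The lower
bound $V(E)\ge\Sigma(\delta)$ from the proof of Theorem~\ref{thm:si} now settles
the case of rounded inputs.

For exact inputs, choose $C\ge2$ with $C\ge s_j-1$ for all $j$. An induction
gives $w\le1+Cg$. Hence $\delta+\eps g\ge\delta+(\eps/C)w-\eps/C$, and we apply
the previous case with $\eps/C$.
\end{proof}

The proposition covers nonconstant real powers, $\ln(1+x)$, $\arctan x$ and
$\tanh x$, each typed at its true sensitivity. Their condition numbers are
monotone and have one sign.

\begin{remark}
The hypothesis $V(h_j)\le s_j$ fails for $x+1/x$ typed at sensitivity $1$,
because this function has $V=2$. For the same reason, our result for rounded
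inputs relies on the grammar of~\cite{KH}, in which pairs are formed from values.
If $\times$-pairs could contain arbitrary terms, the unrounded term $x+1/x$ would
be typable at sensitivity $1$.
\end{remark}

\section{Related Work}\label{sec:related}

\paragraph{Type systems for roundoff error and sensitivity.}
The language, its soundness theorem and the RP instantiation are due to Kellison
and Hsu~\cite{KH}; see also Kellison's thesis~\cite{Thesis}. Later work treats
backward error~\cite{Bean,ZH}, and FloatLib~\cite{FloatLib} proves bounds for the
same benchmarks in Lean. These works analyze given programs. Imprecision at
products and sums has motivated refinements of Fuzz, including contextual linear
types~\cite{Toro}, and Bunched Fuzz~\cite{Bunched} supports more metrics on
products. Our lower bounds keep the rules fixed and range over all programs and
instantiations. Relations on families indexed by inputs follow the open logical
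relations of Barthe et al.~\cite{Barthe}. The indexing by usages is what our
argument adds to that method.

\paragraph{Variation and norms of neural networks.}
The closest antecedent of Lemma~\ref{lem:var} is the work of Huster, Chiang and
Chadha~\cite{Huster}. They use the variation of the derivative to show that
layerwise Lipschitz bounds for ReLU networks cannot certify $|t|$ as
$1$-Lipschitz. Savarese et al.~\cite{Savarese} express the least norm of a shallow
network in one variable through the same variation. Deep versions of such norms
are studied in~\cite{EW,JWY,NN}. The weight $w$ is an analogue of a path norm,
and Theorem~\ref{thm:var} is a counterpart of those one-variable results for
positive arithmetic. The grade also charges internal operations, which is the
source of the additive constant in Theorem~\ref{thm:two}.

\paragraph{Subtraction-free computation.}
Demmel et al.~\cite{DDHK} study which expressions admit accurate evaluation.
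Fomin, Grigoriev and Koshevoy~\cite{FGK} and Hrube\v{s} and Yehudayoff~\cite{HY}
study the size of subtraction-free computations. Replacing maxima by sums of high
powers is Maslov dequantization~\cite{Litvinov}. Calafiore, Gaubert and
Possieri~\cite{CGP} use it to approximate positive functions by subtraction-free
expressions with rational powers. The existence of such approximations is
therefore known; our concern is the least roundoff bound that they can carry.

\paragraph{Approximation theory.}
The infimum in Theorem~\ref{thm:var} is a $K$-functional, and the exponent
$\frac12$ in Theorem~\ref{thm:worst} reflects the classical comparison between
first and second order smoothness~\cite{DL}. The taut string is a standard device
in statistics~\cite{DK}. The contour argument in Section~\ref{sec:small} is a
form of Stieltjes inversion in the variable $x^N$.

\section{Conclusion and Future Directions}\label{sec:concl}

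For functions of one positive variable, the variation of the condition number
determines the best bound that Numerical Fuzz can certify in either of our two
settings. This gives constant multiples of the unit roundoff for many functions
outside the original signature. It also shows that, for the sine integral, no
choice of program or instantiation certifies asymptotically more than half of the
digits.

Two questions remain open. Theorems~\ref{thm:normal} and~\ref{thm:two} hold in
every dimension, but we have a general closed form for $S(f)$ only in dimension
one. Its growth for iterated products of positive matrices would be of particular
interest. Also, our instantiations have a single numeric type of positive reals.
Signed types with bounded ranges fall outside our lower bounds, and we do not know
the optimal bounds in that setting.

\end{document}
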